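# Core Percolations on Ring Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two cores of a hypergraph are what remains of the minimum vertex cover and minimum hyperedge cover problems once dominated vertices and hyperedges are removed. We ask when these cores emerge in a hypergraph that has Poisson degrees and cardinalities but is local in space. We answer this for random arcs on a ring with $n$ vertices on average, mean cardinality $d\le n/2$, and mean degree proportional to $d$. Both cores are empty with high probability when $d\ll n^{1/3}$, although the randomized counterpart admits no reduction at all once $d\gg\log n$. For $d$ of order $n^{1/3}$ we give the asymptotic probability of an empty core as an explicit series, and show that the two cores are empty asymptotically independently. For most larger $d$ a core is present, yet it vanishes again each time the minimum cover shrinks. The same threshold and series govern the dominating set core of the random geometric graph on the ring.

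---

A hypergraph records which items take part in which groups, such as stations on train lines or metabolites in reactions. The minimum vertex cover (MVC) problem asks for the fewest vertices that meet every hyperedge. The minimum hyperedge cover (MHC) problem asks for the fewest hyperedges that contain every vertex. Both are NP-hard, but real instances often yield to two elementary rules [1,2]. For the MVC problem they read as follows.

*(Rule-1)*: If one hyperedge contains another, remove the larger one.

*(Rule-2)*: If every hyperedge containing a vertex $v$ also contains another vertex $v'$, remove $v$.

Empty hyperedges and isolated vertices are discarded. Up to isomorphism, the outcome does not depend on the order of the removals [3]. The v-core is what remains apart from isolated one-vertex hyperedges. The h-core, which belongs to the MHC problem, is the v-core of the dual hypergraph.

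Coutinho, Zhou and Liu [1] located the emergence of both cores in uncorrelated random hypergraphs, and asked why real cores are so small. Their sparse hypergraphs are locally trees, on which the rules amount to leaf removal. Bläsius *et al.* [3] found, in experiments on hypergraphs embedded in a circle with small mean degree, that locality is the main reason the rules work. This suggests a question: does a local hypergraph undergo core percolation at all, and if so, where? We answer it for the model of [3] with equal weights, zero temperature and Poisson numbers of points.

On the circle $\mathbb R/n\mathbb Z$, let $X$ and $Y$ be independent Poisson processes of intensities $1$ and $\mu$. The *ring hypergraph* has vertex set $X$. Each $y\in Y$ gives a hyperedge $e_y$, consisting of the vertices within distance $r=d/2$ of $y$. Cardinalities are Poisson with mean $d$, and degrees are Poisson with mean $c=\mu d$. Throughout, $\mu>0$ is fixed and $0<d\le n/2$. "With high probability" (whp) refers to $n\to\infty$.

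When $d\gg\log n$, whp there are no leaves. If the incidences are instead drawn independently with probability $d/n$, a union bound over pairs shows that whp neither rule applies anywhere. Any reduction in this range is therefore due to geometry.

To follow the rules, lift $X$ and $Y$ periodically to $\mathbb R$ and define
$$A(x)=\min\{y\in Y:y>x+r\},\qquad B(y)=\max\{x\in X:x\le y+r\},\qquad F=B\circ A. \tag{1}$$
Let $P$ be the number of periodic points of $F$ on the circle. The map $F$ advances each of them by the same number $W$ of places, so it has $J=\gcd(P,W)$ cycles. Put $J=0$ if $X$ or $Y$ is empty. When $1\le W<P$, the rules leave the circulant hypergraph whose hyperedges are the sets of $W$ consecutive periodic points (SI Sec. I). In that case the v-core is empty exactly when $W=1$.

Let $f_q$ be the density of a sum of $q$ independent copies of $d+E/\mu-E'$, where $E,E'$ are independent standard exponentials. One copy has mean and variance
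$$R=d+\mu^{-1}-1,\qquad \sigma^2=1+\mu^{-2}.$$
Put $a(q,k)=(n/q)f_q(kn)$. The following formula gives the binomial moments of $J$, and with them the law of $(P,W)$, at every finite size.

*(Theorem-1)*: For coprime $p\ge1$, $w\ge0$, and for $j\ge1$,
$$\mathbb E\Big[\tbinom Jj;\,(P,W)=(Jp,Jw)\Big]=(-1)^j\,[z^{jp}t^{jw}]\;(1-e^{-\mu n}t)(1-e^{-n}t^{-1})\exp\Big(-\sum_{q\ge1}\sum_{k\in\mathbb Z}a(q,k)z^qt^k\Big). \tag{2}$$

The transition is controlled by two parameters,
$$\kappa=\frac{d^3}{\sigma^2n},\qquad \beta=\frac nR .$$
Call a finite nonempty set $S\subset\mathbb R$ *admissible* if the sum of its elements and all their differences are integers. Define
$$\Pi(\kappa,\beta)=\sum_{S\text{ admissible}}(-1)^{|S|-1}\cos\Big(2\pi\beta\sum_{x\in S}x\Big)\exp\Big(-\frac{2\pi^2}{\kappa}\sum_{x\in S}x^2\Big). \tag{3}$$
The series converges absolutely and has period $1$ in $\beta$.

*(Theorem-2)*: Let $\pi_{\rm v}$ be the probability that the v-core of the ring hypergraph is empty, and let $n\to\infty$.

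1. If $\kappa\to0$, then $\pi_{\rm v}\to1$.
2. If $\kappa$ stays bounded away from $0$ and $\infty$, then $\pi_{\rm v}=\Pi(\kappa,\beta)+o(1)$.
3. If $\kappa\to\infty$, then $\pi_{\rm v}=\theta e^{-\theta}+o(1)$. Here $\theta=a(p_0,1)$ and $p_0$ is an integer nearest to $\beta$.

The same holds for the probability $\pi_{\rm h}$ that the h-core is empty, with the step $d+E/\mu-E'$ replaced by $d+E-E'/\mu$ in the definitions of $R$ and $f_q$. In regime 2, both cores are empty with probability $\pi_{\rm v}\pi_{\rm h}+o(1)$.

Locality thus moves the threshold from a constant mean degree to one of order $n^{1/3}$. The onset has an essential singularity: as $\kappa\to0$,
$$1-\Pi(\kappa,\beta)=e^{-\pi^2/\kappa}-2\cos(2\pi\beta)\,e^{-14\pi^2/(3\kappa)}+O(e^{-5\pi^2/\kappa}). \tag{4}$$
The second term oscillates according to how well a whole number of hyperedges fits around the ring.

Above the window the core is usually present. If $d$ is uniform in $[D,2D]$ with $n^{1/3}\ll D\le n/4$, then $\theta\to0$ in probability. However, on either side of each resonance $R=n/p$ there is a value of $d$ with $\theta=1$, where $\pi_{\rm v}$ returns to $1/e+o(1)$. This re-entrance also occurs within a single sample.

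*(Theorem-3)*: Fix $X$ and $Y$, and let $d$ increase through the range in which no hyperedge is empty. Almost surely, at every value of $d$ where the size of the minimum vertex cover drops, the v-core is empty.

The drops have size one. For $n^{1/3}\le d\ll n$ the cover has size $(1+o(1))n/d$ whp, so about $n/d$ such values lie beyond $d$.

Reference [1] also treats the minimum dominating set (MDS) problem of a graph, by applying the rules to its closed neighborhoods. Consider the *ring graph*, in which two points of $X$ are adjacent when they are within distance $r$. Its neighborhood hypergraph is the ring hypergraph with $Y=X$. This hypergraph is self-dual, so there is only one core. The independence behind Eq. (2) is lost, but the transition is the same.

*(Theorem-4)*: For the MDS core of the ring graph, parts 1 and 2 of Theorem-2 hold with $\mu=1$. If $\kappa\to\infty$, the core is empty with probability at most $\theta+o(1)$.

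Our proofs build on several earlier ideas. Greedy maps such as $F$ are classical for circular arcs and solve these covering problems in polynomial time [4], so our results concern the reach of the two rules. Adamaszek, Adams and Motta [5] related the periodic points of a one-step version of $F$, at a fixed ratio $r/n$, to the dismantling of Vietoris–Rips complexes. Park [6] recovered the law of their homotopy type from binomial moments of cycle counts. The determinant behind Eq. (2) is due to Forman [7], and Kenyon [8] used it to count cycles on a discrete torus. Resonances of such cycles were found by Hammond and Kenyon [9], following Kenyon and Wilson [10]. Coalescing Brownian motions and their backward duals go back to Arratia [11]. To our knowledge, the threshold for the covering cores, the series (3), the independence of the two cores, and Theorems 3 and 4 are new.

In summary, degree and cardinality distributions do not determine the core. With the same Poisson distributions, the rules can be useless on an uncorrelated hypergraph and solve a local one completely. Our results are limited to one dimension and to arcs of equal length. It would be interesting to know how many long-range incidences are needed to restore an extensive core.

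---

# Supplementary Information

## Organization

In Sec. I we identify the core with the periodic points of $F$. In Sec. II we prove Theorem-1, and in Sec. III we derive from it the probabilities in regimes 2 and 3. In Sec. IV we compare orbits with Brownian motions. In Sec. V we use this comparison for regime 1, the independence of the cores, and Theorem-4. In Sec. VI we prove Theorem-3.

Constants $C,\eta>0$ may depend on $\mu$ and on parameters declared fixed. Only the v-core needs separate treatment. Exchanging $X$ and $Y$ gives the dual hypergraph, and rescaling lengths by $\mu$ turns it into a ring hypergraph with the same $\kappa$.

## I. Cores and periodic points

This section is deterministic and includes the case $Y=X$, with the two copies treated separately.

**Lemma 1.** Suppose that $X,Y$ are nonempty and no hyperedge is empty. Then $W\ge1$ and the minimum cover has size $\lceil P/W\rceil$. The v-core is empty if and only if $W=1$ or $W\ge P$. Moreover, if $X$ has a gap longer than $d$, the v-core is empty whether or not empty hyperedges occur.

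*Proof.* The maps $A$ and $B$ are nondecreasing. On the line,
$$x\in e_y\iff y<A(x)\ \text{ and }\ x\le B(y). \tag{5}$$

Suppose that $x\notin B(Y)$, and let $x'$ be the next vertex. If $x\in e_y$, then $x'\le B(y)$ and $y<A(x)\le A(x')$. Hence $x'\in e_y$, and Rule-2 removes $x$.

Suppose that $y\notin A(X)$, and let $y'$ be the previous center. If $x\in e_{y'}$, then $y<A(x)$ and $x\le B(y')\le B(y)$. Hence $e_{y'}\subseteq e_y$, and Rule-1 removes $e_y$.

Neither removal changes $A$ or $B$ on the surviving points, and neither empties a hyperedge. Continue until both maps are onto, and hence bijective. The surviving vertices are then exactly the periodic points.

Label the survivors in increasing order so that $A(x_i)=y_i$ and $B(y_i)=x_{i+W}$. By (5), $e_{y_i}=\{x_{i+1},\dots,x_{i+W}\}$, so $W\ge1$. For $W=1$ these are disjoint singletons. For $2\le W<P$ neither rule applies. For $W\ge P$ the rules leave a single vertex. The rules preserve the minimum cover size, which for this circulant is $\lceil P/W\rceil$.

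For the last claim, discard the empty hyperedges first. If $W\ge2$, any two consecutive survivors lie in a common arc of length $d$. This is impossible across a longer gap. ∎

Each cycle of $F$ on the circle has length $p=P/J$ and winds $w=W/J$ times. On the line, the periodic points split into $W$ disjoint orbits, which advance by $nW/P$ per step on average.

## II. Exact law of the core

Divide the circle into $N$ sites of length $\varepsilon=n/N$, and take two layers of sites. Give each site one outgoing arrow.

- In the first layer, a site containing a point of $Y$ points $\lfloor r/\varepsilon\rfloor$ sites forward into the second layer. Any other site points to its right neighbor.
- In the second layer, a site containing a point of $X$ points $\lfloor r/\varepsilon\rfloor$ sites forward into the first layer. Any other site points to its left neighbor.

Let $t=e^{i\phi}$. Give an arrow with displacement $s$ the weight $e^{i\phi s/n}$, multiplied by $z$ if it goes from the first layer to the second. Let $M$ be the resulting matrix. Each row has one nonzero entry, so
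$$\det(I-M)=\prod_{\text{cycles}}(1-\text{weight of the cycle}).$$
If $X,Y$ are nonempty, then almost surely this product equals $(1-z^pt^w)^J$ for all large $N$. If either is empty, it does not involve $z$.

The rows of $M$ are independent, so multilinearity gives $\mathbb E\det(I-M)=\det(I-\mathbb EM)$. Taking a Schur complement with respect to the layers gives
$$\det(I-\mathbb EM)=(1-e^{-\mu n}t)(1-e^{-n}t^{-1})\det(I-zQ).$$
Here $Q$ is the weighted transition matrix of a walk whose step consists of the two jumps, a geometric move to the right, and an independent geometric move to the left.

As $N\to\infty$, the rescaled geometric probabilities converge to exponential densities, with uniform exponential tails. Hence
$$\operatorname{tr}Q^q=N\sum_k\mathbb P(q\text{ steps have total displacement }kn)\,t^k\ \longrightarrow\ n\sum_kf_q(kn)\,t^k .$$

Now use $\det(I-zQ)=\exp(-\sum_qz^q\operatorname{tr}Q^q/q)$ and compare coefficients of positive powers of $z$. The number of cycles involving $z$ is at most $|X|$, so dominated convergence applies to each coefficient of $\mathbb E\det(I-M)$. A monomial $z^{jp}t^{jw}$ determines $j,p,w$, because $p$ and $w$ are coprime. This proves Theorem-1. ∎

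## III. v-core: critical window and resonances

Assume in this section that $\kappa$ is bounded below. Whp all gaps of $X$ and $Y$ are shorter than $(\log d)^2$, and then $1\le W<P$. Let $Z=J\,\mathbf 1\{w=1\}$ and $b_j=\mathbb E\binom Zj$. By Lemma 1,
$$\pi_{\rm v}=\mathbb P(Z=1)+o(1).$$

### A. Removing nonpositive windings

The density $f_1$ is log-concave, hence so is every $f_q$. A log-concave density with mean $0$ and variance $1$ is at most $Ce^{-\eta|x|}$, and is at least $\eta$ at $0$, with absolute constants. Therefore
$$f_q(qR+x)\le Cq^{-1/2}e^{-\eta|x|/\sqrt q}. \tag{6}$$
In particular $\sum_qa(q,k)\le Cn$ for every $k$. For fixed $k\ge1$, Eq. (6) gives
$$a(q,k)\le C\sqrt\kappa\,e^{-\eta\sqrt\kappa\,|q-k\beta|}\qquad\text{for }|q-k\beta|\le k\beta/2, \tag{7}$$
and the remaining $q$ contribute $O(ne^{-\eta d})$ in total.

The function $f_1(x)e^{-x/2}$ is at most $Ce^{-d/2}$, both pointwise and in $L^1$. Convolving gives $f_q(x)\le e^{x/2}(Ce^{-d/2})^q$.

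Give a series $\sum c_{q,k}z^qt^k$ the submultiplicative norm $\sum|c_{q,k}|n^{-k}$. In the exponent of (2), the part with $k\ge1$ has norm $O(1)$. The part with $k\le0$ has norm $O(ne^{-\eta d})$, and so does the difference between the prefactor and $1$. Dropping these two changes the coefficients of $t^j$ by $O(n^{j+1}e^{-\eta d})=o(1)$ in total.

Put $U_k(z)=\sum_qa(q,k)z^q$. Summing (2) over $p$ with $w=1$ selects the powers of $z$ divisible by $j$. Thus, for fixed $j$,
$$b_j=\frac{(-1)^j}{j}\sum_{\zeta^j=1}[t^j]\exp\Big(-\sum_{k\ge1}U_k(\zeta)t^k\Big)+o(1). \tag{8}$$

### B. Critical window

Suppose that $\kappa$ is also bounded above, and fix $k$. The local limit theorem for bounded densities gives, when $q-k\beta$ is bounded,
$$a(q,k)=\frac1k\sqrt{\frac{\kappa}{2\pi k}}\;e^{-\kappa(q-k\beta)^2/(2k)}+o(1).$$
By (7) we may sum this over $q$. Poisson summation then yields
$$U_k(e^{2\pi iu})=\frac1k\sum_{m\in\mathbb Z}\omega(u+m)^k+o(1),\qquad \omega(x)=e^{2\pi i\beta x-2\pi^2x^2/\kappa}.$$
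Up to $o(1)$ in each coefficient, the exponential in (8) at $\zeta=e^{2\pi iu}$ is therefore $\prod_m(1-t\,\omega(u+m))$.

The admissible sets of size $j$ are exactly the $j$-element subsets of the cosets $l/j+\mathbb Z$ with $0\le l<j$. Hence
$$j\,b_j=\sum_{\substack{S\text{ admissible}\\|S|=j}}\ \prod_{x\in S}\omega(x)+o(1).$$
The absolute values of the terms sum to at most $jC^j/j!$.

The Bonferroni inequalities give
$$\Big|\mathbb P(Z=1)-\sum_{j\le m}(-1)^{j-1}j\,b_j\Big|\le(m+1)b_{m+1}.$$
Let $n\to\infty$ and then $m\to\infty$, and pair $S$ with $-S$. This gives $\pi_{\rm v}=\Pi(\kappa,\beta)+o(1)$. ∎

For Eq. (4), list the admissible sets with $\sum x^2<5/2$. The sets $\{1\},\{-1\}$ cancel $\{0,1\},\{0,-1\}$, and $\{-1,1\}$ cancels $\{-1,0,1\}$. What remains is $\{0\}$, $\{-\frac12,\frac12\}$ and $\pm\{-\frac23,\frac13,\frac43\}$.

### C. Beyond the window

Let $\kappa\to\infty$, and pass to a subsequence along which $\theta$ converges in $[0,\infty]$. By (7), $U_1(\zeta)=\theta\zeta^{p_0}+o(1)$. If $\theta\to0$, then $b_1\to0$ and we are done.

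Otherwise (7) forces $p_0-\beta\to0$. Then $U_k(\zeta)=a(kp_0,k)\zeta^{kp_0}+o(1)$ for each fixed $k$. We claim that $a(kp_0,k)=o(\theta^k)$ for $k\ge2$.

Write $f_{kp_0}(kn)$ as the integral of $\prod_{i\le k}f_{p_0}(x_i)$ over $\sum x_i=kn$. By log-concavity the integrand is at most $f_{p_0}(n)^k$. Put $h=\kappa^{1/4}\sqrt{p_0}$, and split the integral according to whether all $|x_i-p_0R|\le h$. Using (6) on the complement,
$$a(kp_0,k)\le\theta^k\Big(\frac{2hp_0}{n}\Big)^{k-1}+C\sqrt\kappa\,e^{-\eta\kappa^{1/4}}.$$
Since $hp_0/n=O(\kappa^{-1/4})$, the claim follows.

Equation (8) now gives $b_j=(1+o(1))\theta^j/j!$. If $\theta$ has a finite limit, $Z$ is asymptotically Poisson. If $\theta\to\infty$, Chebyshev's inequality gives $Z/\theta\to1$ in probability. In each case $\mathbb P(Z=1)=\theta e^{-\theta}+o(1)$. ∎

By (7), $\theta\to0$ when $\beta$ is at distance at least $\kappa^{-1/4}$ from the integers. This holds with probability tending to one for $d$ uniform in $[D,2D]$, as claimed in the main text. At $R=n/p$ we have $a(p,1)\ge\eta\sqrt\kappa$. By continuity, $\theta$ passes through $1$ on each side of that resonance within the allowed range of $d$.

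## IV. Coalescing orbits

The *phase* of the orbit of $x$ after $k$ steps is $(F^k(x)-kR)/d$. We regard it as a function of the time $\sigma^2k/d^2$. Two orbits on the line *merge* when they share a point.

**Lemma 2.** Let $d\to\infty$, and let $\Lambda\le n-4d$ satisfy $\sigma^2\Lambda/d^3\to T\in(0,\infty)$. Start a fixed number of orbits at deterministic points of $[0,d)$ whose initial phases have distinct limits modulo $1$. Follow them until they pass $\Lambda$.

In both the ring hypergraph and the ring graph, the phases and merging times converge in law to those of standard Brownian motions on $[0,T]$ that are independent until they meet modulo $1$ and move together afterwards. In the ring hypergraph, a second such family for the dual map converges jointly to an independent coalescing system.

*Proof.* Evaluating $A$ or $B$ means *scanning* a point process from a *target*: to the right from $x+r$, or to the left from $y+r$. Put $\ell=(\log d)^2$. With probability $1-o(1)$, no gap in the region concerned exceeds $\ell$. We may therefore cut off every scan at length $\ell$. This changes the means and variances by less than any power of $1/d$.

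*Martingales.* Each orbit has one pending target, and its successive targets are $r+O(\ell)$ apart. Process the targets in *batches*. A batch consists of the leftmost pending target and all pending targets linked to it by distances of at most $2\ell$.

Different batches scan disjoint regions. Given the past, each scan in a batch therefore has a truncated exponential length. So each orbit by itself is a random walk. The centered displacements of all the orbits are martingales in the common filtration of batches, with increments $O(\ell)$.

Two of these martingales have correlated increments only in a batch where both orbits scan the same point process. We consider the two possible cases.

*Scans in the same direction.* The two orbits then belong to the same map and are at distance $\Delta=O(\ell)$. For scans to the right, they merge if the lower scan has length at least $\Delta$. Otherwise the two scan lengths are independent. Scans to the left behave symmetrically.

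While their distance is below $r/2$, it is thus a mean-zero random walk, killed no later than its first nonpositive value. With probability $1-o(1)$, the orbits merge within $d$ steps, and their phases change by $o(1)$ meanwhile. At their first such batch we discard one of the two orbits and continue its martingale as an independent walk.

*Scans in opposite directions.* This happens in the ring graph, or between an orbit and a dual orbit. We show that a given pair shares $o(d^2)$ such batches, in probability.

Suppose first that $\mu=1$, so that both orbits have drift $d$. Let $D$ be the difference of their martingales plus the difference of their starting points. A common batch forces $D$ to lie within $C\ell$ of $\frac d2\mathbb Z$.

Both scan lengths are decreasing functions of the Poisson process, so by Harris's inequality they are nonnegatively correlated. They enter $D$ with the same sign. Hence the increment of $D$ in such a batch has conditional variance at least $\eta$.

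Let $\varphi(0)=\varphi'(0)=0$, and let $\varphi''$ be the indicator of the $C'\ell$-neighborhood of $\frac d2\mathbb Z$, with $C'$ large enough to contain the next increment. Then $\varphi(D)$ is a submartingale, and each such batch raises its conditional mean by at least $\eta/2$. Also $\varphi(x)=O(\ell|x|+\ell x^2/d)$, and $\mathbb ED^2=O(d^2)$ at the end. The expected number of these batches is therefore $O(\ell d)$.

If $\mu\ne1$, the drifts of an orbit and a dual orbit differ by a nonzero constant. Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, no common batch is followed by another one between $\ell^4$ and $\eta d$ steps later. The pair then shares $O(\ell^4d)$ batches.

*Conclusion.* Parametrize the batches by their position on the line. After rescaling, the predictable covariation matrix at time $s$ tends to $s$ times the identity, and the increments tend to zero. By the martingale functional central limit theorem [12, Theorem 7.1.4], the continued processes converge to independent Brownian motions.

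Two orbits of the same map keep their order until their first common batch in the same direction. At that batch their phases agree modulo $1$ up to $o(1)$. A Brownian motion crosses a level immediately after hitting it, so the times of these batches converge to the meeting times. ∎

We also need backward orbits. Let $u^+$ be the first vertex at or after $u$, and let $s^-$ be the last center strictly before $s$. From (1),
$$F(x)\ge u\iff x\ge F^\dagger(u):=(u^+-r)^--r. \tag{9}$$
Thus, if $(F^\dagger)^m(u)=(F^\dagger)^m(u')$, then $F^m(\mathbb R)$ misses $[u,u')$. After reflection, $F^\dagger$ consists of the same alternating scans and jumps as $F$. Lemma 2 therefore applies to it as well.

## V. Empty phase, the two cores, and dominating sets

### A. Reduction to finitely many orbits

Let $\Lambda$ be as in Lemma 2, with $\Lambda\le n/4$, and fix a large integer $K$. Put $g_i=id/K$ for $0\le i<K$, and $g_K=F(0)$. These points divide $[0,F(0)]$ into $K$ cells. Let $m=\lfloor\Lambda/(2d)\rfloor$.

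Call the cell $[g_i,g_{i+1}]$ *closed* if $F^k(g_i)=F^k(g_{i+1})$ for some $k$ before these orbits pass $\Lambda$. By monotonicity, all orbits starting in a closed cell merge. Call the cell *vacant* if it misses $F^{m+4}(\mathbb R)$.

By Lemma 2, a cell fails to be closed with probability at most $C(1+T^{-1/2})/K+o(1)$, with $C$ absolute.

Next, run backward orbits from $(i-1)d/K-4d$ and $(i+2)d/K-4d$. They coincide after $m$ steps, except with a probability obeying the same bound. If they do, the cell is vacant, by (9) and the fact that $F$ moves nearby points by $d+O(\ell)$.

With truncated scans, the forward event depends only on $[0,\Lambda+2d]$ and the backward event only on $[-\Lambda,-d]$. They are therefore independent. Summing over the cells gives
$$\mathbb P(\text{some cell is neither closed nor vacant})\le\frac{C(1+T^{-1/2})^2}{K}+o(1). \tag{10}$$

### B. Empty phase

Let $\kappa\to0$, in either model. If $X$ has a gap longer than $d$, Lemma 1 applies. This happens whp when $d$ is bounded. We may thus assume that $d\to\infty$, and work on the event that no hyperedge is empty.

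Take $\Lambda=Td^3/\sigma^2$, which is $o(n)$ for each fixed $T$. Choose first $K$ and then $T$ large. By (10) and Lemma 2, with probability arbitrarily close to one, every cell is closed or vacant and all the grid orbits merge with each other.

Each of the $W$ periodic orbits on the line has a point in $(0,F(0)]$. The cell of that point is not vacant, so it is closed. Hence every periodic orbit merges with the common grid orbit. Periodic orbits are disjoint, so $W=1$. This proves part 1 of Theorem-2, for the ring graph as well. ∎

### C. Universality and independence in the window

Pass to a subsequence along which $\kappa$ converges in $(0,\infty)$ and $\beta$ converges modulo $1$. Take $\Lambda=n/4$ in Sec. V.A.

For $u\in[0,F(0)]$, let $\Psi(u)+n$ be the first point of the orbit of $u$ beyond $n$. Then $\Psi(u)\in(0,F(0)]$. The periodic points of $\Psi$ are the first positive points of the $W$ periodic orbits, so there are exactly $W$ of them.

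The map $\Psi$ is constant on each closed cell. It therefore induces a map $\psi$ from closed cells to cells. Let $W_K$ be the number of periodic points of this partial map. Values of $\Psi$ never lie in vacant cells. Outside the event in (10) they all lie in closed cells, and then $W=W_K$. Thus
$$\mathbb P(W\ne W_K)\le C/K+o(1).$$

The map $\psi$ is determined by the $K$ grid orbits. Apply Lemma 2 up to position $n-4d$; the remaining steps change the phases by $o(1)$. Modulo $1$, the number $\Psi(g_i)/d$ equals the final phase minus $\beta$, up to $o(1)$. The limiting phases have densities, so they almost surely avoid the cell boundaries.

Hence $W_K$ converges in law, and its limit depends only on $K$ and the limits of $\kappa$ and $\beta$. That limit is the same for the ring graph and for the ring hypergraph with $\mu=1$. Letting $K\to\infty$ and using Sec. III.B proves part 2 for the ring graph.

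In the ring hypergraph, make the same construction for the dual map. By the last assertion of Lemma 2, the two variables $W_K$ are asymptotically independent. Letting $K\to\infty$ completes the proof of Theorem-2. ∎

### D. Dominating sets beyond the window

Let $\kappa\to\infty$ in the ring graph. Whp all gaps are shorter than $\ell$. An empty core then requires a cycle of some length $q$ that winds once. Such a cycle has $q$ vertices $x$ with $F^q(x)=x+n$.

Place a vertex at $0$, and consider the event that $F^q(0)=n$ with all scans shorter than $\ell$. The $2q$ scans lie in disjoint arcs, and only the last is near the added vertex. Started at $n+s$, that last scan reaches $n$ with probability $e^{-s}$, which is the exponential density at $s$. The event therefore has probability at most $f_q(n)$.

By the Mecke formula, the expected number of such cycles is at most $\sum_q(n/q)f_q(n)$. By (7) this is $\theta+o(1)$, which completes the proof of Theorem-4. ∎

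## VI. Re-entrance

Almost surely the distances between points of $X$ and points of $Y$ are distinct. As $d$ grows, incidences are therefore added one at a time. Each addition changes one value of $A$ or $B$ on the circle. It lowers the minimum cover size by at most one, because a new cover together with one old vertex of the enlarged hyperedge is an old cover.

Suppose the size drops from $p+1$ to $p$. Let $(P,W)$ and $(P',W')$ be the parameters before and after the drop. By Lemma 1,
$$P/W>p\ge P'/W'>p-1.$$
If $p=1$, then $W'\ge P'$ and the core is empty. Assume $p\ge2$.

The ratio has changed, so no new cycle was a cycle before. Every new cycle thus uses the changed value. Cycles are disjoint, so there is exactly one, and it has length $P'$.

If $W'\ge2$, then $P'\ge2(p-1)+1\ge p+1$. The cycle then contains $p$ consecutive steps that avoid the changed value. Let $x$ be their starting point. Since $pW'\ge P'$, we have $F^p(x)\ge x+n$, and this holds for the old map too.

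By monotonicity, orbits of the old map advance by at least $n/p$ per step on average. This contradicts $P/W>p$. Hence $W'=1$ and the core is empty, which proves Theorem-3. ∎
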